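# Adaptive Stochastic Gradient Langevin Dynamics as a Sampler: The Entropy Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler that learns its preconditioner from its own trajectory no longer preserves its target. We show that when the trajectory enters through a running sum, as in AdaGrad, the total damage is controlled by the logarithm of the volume that the sum can reach. This yields a finite-time sampling guarantee for adaptive stochastic gradient Langevin dynamics (ASGLD) on non-convex objectives. From a cold start, the guarantee matches the bound for the best diagonal preconditioner in hindsight, up to a logarithm. The same principle gives a theory of adaptive Markov chain Monte Carlo (MCMC) based on spectral gaps, with no assumption of diminishing adaptation, containment or drift. We prove a Bernstein inequality with nearly optimal dependence on the size of the memory, a central limit theorem, and convergence of the last iterate. In particular, the unmodified Adaptive Metropolis algorithm converges whenever the corresponding non-adaptive random walk has a spectral gap.

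## 1 Introduction

**Background and motivation:** Let $f(x)=\frac1n\sum_{j}F(x,\xi_j)$ be a smooth non-convex function on $\mathbb R^d$. Stochastic gradient Langevin dynamics (SGLD) [21] owes its global guarantees to the fact that it nearly preserves the Gibbs law $\pi\propto e^{-f/T}$. Sang and Liu [19] combined it with AdaGrad [6]. Their ASGLD recursion has the form

$$x_{k+1}=x_k-\eta D^{-\alpha/2}G(x_k)+\sqrt{2\eta T}\,D^{-\beta/2}e_k,\qquad e_k\sim N(0,I),$$

where the diagonal matrix $D$ accumulates squared stochastic gradients. Coordinate $i$ runs at temperature $TD_{ii}^{\alpha/2-\beta}$. Sang and Liu study $\beta>\alpha/2$, where these temperatures vanish, and aim at local minima.

We study the boundary $\beta=\alpha/2$. There all coordinates share one temperature, and with $D$ frozen the recursion is preconditioned SGLD. Does it keep the guarantees of SGLD while $D$ is being learned?

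The obstacle is feedback: $D$ is correlated with the current iterate, so moves that each preserve $\pi$ need not preserve it jointly. This is the central difficulty of adaptive MCMC. The usual remedy asks the kernels to vary slowly and to satisfy uniform pointwise mixing estimates. It does not directly use spectral gaps or entropy, which are the main tools of high-dimensional sampling.

**Our approach and contributions:** The update $(x,s)\mapsto(x,s+\phi(x))$ of a running sum is a shear. It preserves the infinite measure $\pi\otimes\mathrm{Leb}$. So does every $\pi$-preserving move of $x$, however that move depends on $s$. The adaptive chain therefore has an exact invariant measure, and the price of using it is the volume available to $s$. We draw three consequences.

- **ASGLD samples.** Over $K$ steps, the accumulator adds at most $d\log(K+1)$ to the initial relative entropy (Theorem 4.1). A normalized step rule competes with the best diagonal preconditioner without knowing the noise levels (Theorem 4.3).
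- **A finite-time theory of adaptive MCMC.** Let kernels with spectral gap $\gamma$ be selected by any measurable function of a bounded-increment running sum in $\mathbb R^m$. From a warm start, averages are $\epsilon$-accurate after $\tilde O(m/(\gamma\epsilon^2))$ steps (Theorem 4.4). The factor $m$ is necessary (Proposition 4.5).
- **Stability without safeguards.** Even if the gap degenerates polynomially in the learned parameter, the parameter converges and the last iterate converges in total variation (Theorem 4.6). This covers Adaptive Metropolis without regularity conditions on the target (Corollary 4.7).

Section 2 discusses earlier work, Section 3 defines the algorithms, and Section 4 states the results. The proofs are in the appendix. We use none of the theorems of [19].

## 2 Related work

Preconditioned SGLD with exponential forgetting was proposed by Li et al. [13]. Rensmeyer and Niggemann [15] showed that such methods can be biased. Hird, Maire and Negrea [9] give finite-time guarantees for learning and applying a preconditioner, assuming Wasserstein contraction. For non-adaptive Langevin algorithms on non-convex objectives, Balasubramanian et al. [2] introduced the stationarity bounds on which our benchmark is modeled. Das, Nagaraj and Raj [5] treat stochastic gradients in that setting. The $\ell_1$ criterion follows the analysis of AdaGrad for optimization in [11].

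Haario, Saksman and Tamminen [7] proved a law of large numbers for Adaptive Metropolis on bounded supports. Saksman and Vihola [18] extended it to super-exponential tails with regular contours. Table 1 lists the general results closest to ours. To our knowledge, no earlier result handles adaptation at every step from spectral gaps alone. The earlier general theorems do not require the memory to be a running sum, so ours do not subsume them.

*Table 1: Guarantees for adaptive MCMC.*

| Work | Adaptation | Mixing hypothesis | Conclusion |
|---|---|---|---|
| [16] | diminishing | containment | total variation |
| [1] | regular, with reprojection | simultaneous drift | strong law, CLT |
| [10] | increasingly rare | simultaneous contraction | almost sure rates |
| [9] | learn, then apply | Wasserstein contraction | finite-time bounds |
| **This paper** | any function of a running sum | spectral gap | Bernstein bound, strong law, CLT, total variation |

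Several ideas are borrowed.

- Charging feedback to the entropy of a memory comes from information thermodynamics [17].
- Product invariant measures on an extended space appear for self-repelling diffusions [4].
- We use the interpolation of Vempala and Wibisono [20] and the operator method of Lezaud [12].
- The last-iterate proof adapts Nash's inequality [14] and Widman's hole-filling argument [22].

## 3 The accumulator-driven Langevin dynamics framework

**Notation:** We write $\star$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $\|u\|_h^2=\sum_ih_iu_i^2$. The Lebesgue measure of $B$ is $|B|$, and $\nu=\pi\otimes\mathrm{Leb}$. The operator $\Pi$ averages over $x\sim\pi$. For a $\pi$-invariant kernel $P$, set $\operatorname{gap}(P)=1-\|P-\Pi\|_{L^2(\pi)\to L^2(\pi)}$.

> **Algorithm 1 (ASGLD at a common temperature).** Fix $T,\delta,b>0$ and a step rule $h:[b,\infty)^d\to(0,\infty)^d$. Draw $x_1\sim\mu$ and, independently, $D_0$ uniformly from $[b,2b]^d$. For $k=1,2,\dots$:
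>
> 1. Draw a fresh uniformly chosen sample $\xi$ and set $G_k=\nabla F(x_k,\xi)$.
> 2. Set $D_k=D_{k-1}+G_k\star G_k+\delta\mathbf 1$ and $h_k=h(D_k)$.
> 3. Set $x_{k+1}=x_k-h_k\star G_k+\sqrt{2Th_k}\star e_k$, with $e_k\sim N(0,I)$.

We consider two step rules:

$$\text{power rule: }h_i(D)=\eta D_i^{-\alpha/2},\qquad\text{normalized rule: }h_i(D)=\frac{\eta D_i^{-1/3}}{\big(\sum_jD_j^{1/3}\big)^{1/2}}.$$

The power rule gives the recursion of [19] with $\beta=\alpha/2$, up to two changes. We randomize $D_0$, and we update $D$ before the step, as in standard AdaGrad. The same stochastic gradient drives both updates, and no correction term is added.

The second algorithm abstracts this structure. Let $\pi$ be a probability measure on a standard Borel space. Let $P_{k,s}$ be $\pi$-invariant kernels, jointly measurable in $s\in\mathbb R^m$ and the state. They need not be reversible.

> **Algorithm 2 (Accumulator-driven MCMC).** Fix measurable $\mathbb R^m$-valued functions $\phi_k$. Starting from $(X_0,S_0)$, for $k=0,1,\dots$:
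>
> 1. Draw $X_{k+1}\sim P_{k,S_k}(X_k,\cdot)$.
> 2. Set $S_{k+1}=S_k+\phi_{k+1}(X_{k+1})$.

AdaGrad uses $\phi=\nabla f\star\nabla f$, and Adaptive Metropolis uses $\phi(x)=(x,xx^\top)$.

## 4 Main theoretical results

### 4.1 Convergence analysis of ASGLD

**Assumption 1 (Objective).** Each $F(\cdot,\xi)$ is $C^2$, with $\|\nabla^2F\|_{\rm op}\le M$ and $\|\nabla F\|_\infty\le L$. The density $\pi\propto e^{-f/T}$ is normalizable. The law $\mu$ has a finite second moment, and $\Delta:=T\,\mathrm{KL}(\mu\|\pi)<\infty$.

**Assumption 2 (Step rule).** The rule $h$ is Borel, non-increasing in each coordinate of $D$, and satisfies $h(D)\le\sqrt2\,h(2D)$. With $\bar h_k=\max_ih_i((b+k\delta)\mathbf 1)$, we have $\bar h_0\le1/(4M)$ and $b\ge L^2+\delta$.

**Definition 1.** The *flux* of a density $\rho$ is $J(\rho)=\sum_iJ_i(\rho)$, where $J_i(\rho)=\int|\rho\,\partial_if+T\partial_i\rho|\,dx$.

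The flux vanishes only at $\rho=\pi$. At $T=0$ it becomes $\mathbb E_\rho\|\nabla f\|_1$.

As in [2], we measure stationarity along an interpolation. Put $\zeta_k=G_k-\nabla f(x_k)$. For a Brownian motion $W$ with $W_1=e_k$, let

$$y_{k,t}=x_k-h_k\star\big(\zeta_k+t\nabla f(x_k)\big)+\sqrt{2Th_k}\star W_t,\qquad0<t\le1,$$

so that $y_{k,1}=x_{k+1}$. Let $\rho_{k,t}$ be its conditional density given $D_k$, and let $u_{k,t}=(\nabla f+T\nabla\log\rho_{k,t})(y_{k,t})$. Write $\hat\mu_K$ for the law of $y_{k,t}$ with $k\le K$ and $t$ uniformly random. Finally, put $\ell=\log(K+1)$.

**Theorem 4.1.** Under Assumptions 1 and 2,

$$\sum_{k=1}^K\int_0^1\mathbb E\|u_{k,t}\|_{h_k}^2dt\le2\Delta+2Td\ell+4(L^2+TM)d\bar h_0+\sum_{k=1}^K\Big(3M\,\mathbb E\|h_k\star G_k\|^2+10TM^2d\bar h_k^2\Big).$$

The last sum is discretization error, which a fixed preconditioner also incurs. The term $2Td\ell$ pays for the feedback. The term in $\bar h_0$ pays for using each sample twice.

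As in the AdaGrad regret bound, the relevant statistics are defined in hindsight:

$$v_i=\frac{\mathbb E[D_K]_i}{K}=\frac1K\sum_{k\le K}\mathbb E[G_k]_i^2+\delta+\frac{3b}{2K}.$$

**Proposition 4.2.** Under Assumptions 1 and 2, use the power rule with $\alpha\in[0,1]$ and $\delta\ge TM$. With $h_i^*=\eta(Kv_i)^{-\alpha/2}$,

$$\sum_ih_i^*J_i(\hat\mu_K)^2\le\frac{2\Delta+2Td\ell+4(L^2+TM)d\bar h_0}{K}+13M\ell\sum_i(h_i^*)^2v_i.$$

In particular, $\alpha=1$ gives $J(\hat\mu_K)=\tilde O(K^{-1/4})$.

For SGLD with a fixed vector of steps $h$, the same analysis suggests the following benchmark for $J^2$, in which $\bar\Delta$ bounds the initial divergence:

$$\mathcal B_K(h)=\Big(\sum_ih_i^{-1}\Big)\Big(\frac{\bar\Delta}{K}+M\sum_ih_i^2v_i\Big).$$

This benchmark favors the fixed preconditioner, since it replaces $d\max_ih_i^2$ by $\sum_ih_i^2$.

**Theorem 4.3.** Under Assumption 1, let $\bar\Delta\ge\Delta+Td$. Use the normalized rule with

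$$\eta=\sqrt{\bar\Delta/M},\qquad\delta=TM,\qquad b=\frac{16M\bar\Delta}{d}+\frac{d(L^2+TM)^2}{M\bar\Delta}.$$

Put $V=\sum_iv_i^{1/3}$. The following hold for every $K\ge2$.

1. $J(\hat\mu_K)^2\le\varepsilon_K^2:=19\ell\sqrt{M\bar\Delta V^3/K}\le10\ell\,\inf_h\mathcal B_K(h)$.
2. Suppose $\pi$ satisfies the Cheeger inequality $\int|\psi-\pi(\psi)|\,d\pi\le C_\pi\int\|\nabla\psi\|_1\,d\pi$. For $R$ uniform on $\{1,\dots,K\}$,
$$\mathrm{TV}\big(\mathrm{Law}(x_{R+1}),\pi\big)\le\frac{C_\pi\varepsilon_K}{2T}+\sqrt{\frac{\bar\Delta\ell}{TK}}.$$
3. If coordinate $i$ of the stochastic gradient has variance at most $\sigma_i^2$ everywhere, then $v_i\le\sigma_i^2+2TM+\tilde O(K^{-1/4})$. The hidden constant depends on the problem parameters.

We add three comments.

i) The parameters depend on neither $K$ nor the $\sigma_i$.

ii) With a scalar step size, $V^3$ is replaced by $d^2\sum_iv_i$. Adaptation can therefore reduce the iteration bound by a factor approaching $d^2$.

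iii) The comparison is between upper bounds. The requirement $\bar\Delta\ge Td$ is harmless for a cold start with $\mathrm{KL}(\mu\|\pi)\gtrsim d$. We do not match the faster rates that a fixed preconditioner attains from a warm start or under a log-Sobolev inequality.

### 4.2 Ergodicity analysis of general adaptive samplers

We turn to Algorithm 2.

**Theorem 4.4.** Let $(X_0,S_0)$ have density $p_0\in L^2(\nu)$. Let $B_0,\dots,B_K\subset\mathbb R^m$ be Borel sets, with $\operatorname{gap}(P_{k,s})\ge\gamma>0$ whenever $k<K$ and $s\in B_k$. Let $|g_k(x,s)|\le1$, and suppose that each $g_k(\cdot,s)$ has $\pi$-mean zero and variance at most $\varsigma^2$. Then, for every $\epsilon>0$,

$$\mathbb P\left(\Big|\frac1K\sum_{k<K}g_k(X_k,S_k)\Big|\ge\epsilon,\ \ S_k\in B_k\text{ for all }k\le K\right)\le2\|p_0\|_{L^2(\nu)}\sqrt{|B_K|}\,\exp\left(-\frac{K\gamma\epsilon^2}{40\varsigma^2+4\epsilon}\right).$$

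Here are two cases, in both of which all gaps are at least $\gamma$ and $S_0$ is uniform on $[0,1]^m$ and independent of $X_0$.

i) *Running sums.* If $\|\phi_k\|_\infty\le1$, we may take $|B_K|=(2K+1)^m$. Let $\chi^2$ be the chi-square divergence of $X_0$ from $\pi$. For $\epsilon\le1$, the error is at most $\epsilon$ with probability $1-q$ once
$$K\gamma\epsilon^2\gtrsim m\log(2K+1)+\log(1+\chi^2)+\log(1/q).$$

ii) *Exponential forgetting, as in RMSProp.* Let $A_0=S_0$ and $A_k=\lambda A_{k-1}+(1-\lambda)\phi(X_k)$, with $\phi\in[0,1]^m$. Then $S_k=\lambda^{-k}A_k$ is a running sum and $|B_K|=\lambda^{-Km}$. By Borel–Cantelli, the asymptotic error is almost surely at most $\sqrt{22m\log(1/\lambda)/\gamma}$.

The dependence on $m$ in the first case is optimal up to the logarithm.

**Proposition 4.5.** For every $m$ there is an instance with Gaussian $\pi$, standard Gaussian $S_0$ and increments, $X_0\sim\pi$, and all gaps equal to $1/2$, with the following property. Some $g$ with $|g|\le1$ and $\pi(g)=0$ satisfies $\mathbb Eg(X_k)\ge c\min\{1,\sqrt{m/k}\}$ for all $k\ge2$. Here $c>0$ is absolute.

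In applications the increments are unbounded, and the gap deteriorates as the learned parameter grows. The next assumption allows both.

**Assumption 3.** We have $\phi_k=\phi$, and $\phi$ has finite moments of all orders under $\pi$. For some $c_0,\kappa>0$,

$$\operatorname{gap}(P_{k,s})\ge c_0\big(1+\|s\|/(k+1)\big)^{-\kappa}.$$

**Theorem 4.6.** Let Assumption 3 hold, and let $(X_0,S_0)$ have any density with respect to $\nu$. Let $g$ have finite moments of all orders under $\pi$.

1. Almost surely, $\frac1K\sum_{k<K}g(X_k)=\pi(g)+O(K^{-1/2+\epsilon})$ for every $\epsilon>0$. In particular, $S_K/K\to\pi(\phi)$.
2. Suppose Cramér's condition $\limsup_{\|\omega\|\to\infty}|\pi(e^{i\omega\cdot\phi})|<1$ holds. Then $\mathrm{TV}(\mathrm{Law}(X_K),\pi)\to0$. If $S_0$ and the initial density are bounded, the rate is $O(K^{-c})$ for some $c>0$.
3. Suppose a $\pi$-invariant kernel $P_*$ satisfies $\|P_{k,s}-P_*\|_{L^2\to L^2}\le C(\|s/k-\pi(\phi)\|+1/k)^\theta$ for some $\theta>0$ and all $k\ge1$. Then $K^{-1/2}\sum_{k<K}(g(X_k)-\pi(g))$ is asymptotically normal, with the same variance as for the stationary chain $P_*$.

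Parts 1 and 2 assume no continuity of $P_{k,s}$. The kernel may change completely at every step, forever.

For an application, let $\pi$ be any density on $\mathbb R^d$. Write $Q_\Gamma$ for the random walk Metropolis kernel with $N(0,\Gamma)$ increments. Adaptive Metropolis [7] uses $Q_{\Gamma_k}$ with

$$\Gamma_k=c\,\mathrm{Cov}(X_0,\dots,X_k)+\epsilon_0I,\qquad c,\epsilon_0>0.$$

**Corollary 4.7.** If $\operatorname{gap}(Q_{\epsilon_0I})>0$, then from every starting point with $\pi(X_0)>0$, Adaptive Metropolis satisfies the strong law, the total variation convergence and the central limit theorem of Theorem 4.6. The limiting kernel is $Q_{c\,\mathrm{Cov}(\pi)+\epsilon_0I}$.

## 5 Conclusion

Running sums preserve volume, so a sampler driven by one has an exact invariant measure on the joint space of states and accumulators. This gives a sampling guarantee for ASGLD on non-convex objectives and a spectral theory of adaptive MCMC. We leave open the optimal exponent in Theorem 4.6(2), and a last-iterate bound for Algorithm 1 with explicit dependence on the dimension.

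## References

1. C. Andrieu, É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 2006.
2. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.
3. P. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 2005.
4. M. Benaïm, C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*, 2017.
5. A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.
6. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
7. H. Haario, E. Saksman, J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 2001.
8. P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
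9. M. Hird, F. Maire, J. Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714, 2026.
10. J. Hofstadler, K. Łatuszyński, G. Roberts, D. Rudolf. Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo. Preprint, 2024.
11. R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. *COLT*, 2025.
12. P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 1998.
13. C. Li, C. Chen, D. Carlson, L. Carin. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. *AAAI*, 2016.
14. J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
15. T. Rensmeyer, O. Niggemann. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. Preprint, 2024.
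16. G. Roberts, J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 2007.
17. T. Sagawa, M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.*, 2010.
18. E. Saksman, M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 2010.
19. H. Sang, J. Liu. Adaptive stochastic gradient Langevin dynamics: taming convergence and saddle point escape time. arXiv:1805.09416, 2018.
20. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
21. M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
22. K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.

## A Preliminaries

**Lemma A.1.** Let $(X,S)$ have density $p$ with respect to $\nu$.

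1. The pair $(X,S+\phi(X))$ has density $(Up)(x,s)=p(x,s-\phi(x))$. The map $U$ preserves every $L^r(\nu)$ norm and the integral $\int p\log p\,d\nu$.
2. Moving $X$ by $P_{k,S}$ gives the density $P_k^*p$, where $P_k^*$ applies the $L^2(\pi)$-adjoint of $P_{k,s}$ for each $s$. This operator contracts every $L^r(\nu)$ norm, $1\le r\le\infty$, and $P_k^*\Pi=\Pi P_k^*=\Pi$.
3. If $S\in B$ almost surely, then $\int p\log p\,d\nu\ge-\log|B|$.

*Proof.* Part 1 is translation invariance of Lebesgue measure, applied for each $x$. Part 2 follows from the invariance of $\pi$, applied for each $s$. Part 3 is nonnegativity of the relative entropy with respect to $\pi\otimes\mathrm{Unif}(B)$. ∎

## B Proof for Theorem 4.1

For a pair with density $p$, write $\mathcal G=T\int p\log p\,d\nu$. Let $\mathcal G_k=\mathcal G(x_k,D_{k-1})$. Then $\mathcal G_1=\Delta-Td\log b$. The vector $D_K$ lies in a cube of side $b+KL^2\le b(K+1)$, so Lemma A.1(3) gives

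$$\mathcal G_1-\mathcal G_{K+1}\le\Delta+Td\ell.\tag{1}$$

Put $h_0=h(D_0)$, $H_k=\mathrm{Diag}(h_k)$ and $N_k=\mathbb E\|H_kG_k\|^2$. Since $D_{k-1}\le D_k\le2D_{k-1}$, we have $h_k\le h_{k-1}\le\sqrt2h_k$. The vector $h_{k-1}$ is determined before the $k$-th sample is drawn. Hence

$$\mathbb E\|H_k\zeta_k\|^2+\mathbb E\|H_k\nabla f(x_k)\|^2\le\mathbb E\|H_{k-1}G_k\|^2\le2N_k.\tag{2}$$

**Step 1: accumulation and gradient noise.** Condition on the $k$-th sample $\xi$ and on $W_t$. Both are independent of $(x_k,D_{k-1})$. The map $(x_k,D_{k-1})\mapsto(x_k,D_k)$ is then a shear, so it leaves $\mathcal G$ unchanged.

Let $Z_k=\nabla^2F(x_k,\xi)-\nabla^2f(x_k)$. With $D_k$ held fixed, the map $x_k\mapsto y_{k,t}$ has Jacobian $I-H_k(Z_k+t\nabla^2f(x_k))$. This is everywhere within $3/4$ of the identity, so the map is a diffeomorphism.

Change variables, remove the conditioning by convexity of $\mathcal G$, and let $t\downarrow0$. This gives

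$$\limsup_{t\downarrow0}\mathcal G(y_{k,t},D_k)\le\mathcal G_k+\mathbb E\big[f(x_k-H_k\zeta_k)-f(x_k)\big]-T\,\mathbb E\log\det(I-H_kZ_k).$$

For $\|A\|_{\rm op}\le1/2$, the power series gives $-\log\det(I-A)\le\operatorname{Tr}A+\|A\|_F^2$. By smoothness and (2), the increase over $\mathcal G_k$ is at most

$$\mathbb E\big[-\langle\nabla f(x_k),H_k\zeta_k\rangle+T\operatorname{Tr}(H_kZ_k)\big]+MN_k+4TM^2d\bar h_k^2.$$

The expectation here vanishes if $H_k$ is replaced by $H_{k-1}$. Since $\|\zeta_k\|_\infty\le2L$ and $\|Z_k\|_{\rm op}\le2M$, it is at most $2(L^2+TM)\,\mathbb E\operatorname{Tr}(H_{k-1}-H_k)$.

**Step 2: diffusion.** Given $D_k$, the matrix $H_k$ is constant. For $t>0$, the density $\rho_{k,t}$ is a Gaussian mixture and solves

$$\partial_t\rho=\operatorname{div}\Big(\rho H_k\big(\mathbb E[\nabla f(x_k)\mid y_{k,t},D_k]+T\nabla\log\rho\big)\Big).$$

The law of $D_k$ does not depend on $t$. Put $w_{k,t}=\nabla f(x_k)-\nabla f(y_{k,t})$. Integration by parts, as in [20, 2], gives

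$$\frac{d}{dt}\mathcal G(y_{k,t},D_k)=-\mathbb E\langle u_{k,t},H_k(u_{k,t}+w_{k,t})\rangle\le-\tfrac12\mathbb E\|u_{k,t}\|_{h_k}^2+\tfrac12\mathbb E\|w_{k,t}\|_{h_k}^2.$$

From (2) and $\bar h_kM\le1/4$,

$$\mathbb E\|y_{k,t}-x_k\|^2\le4N_k+2Td\bar h_k,\qquad\mathbb E\|w_{k,t}\|_{h_k}^2\le MN_k+2TM^2d\bar h_k^2.\tag{3}$$

**Step 3: summation.** The two steps together give

$$\int_0^1\mathbb E\|u_{k,t}\|_{h_k}^2dt\le2(\mathcal G_k-\mathcal G_{k+1})+4(L^2+TM)\mathbb E\operatorname{Tr}(H_{k-1}-H_k)+3MN_k+10TM^2d\bar h_k^2.$$

Sum over $k$, and use (1) and $\operatorname{Tr}H_0\le d\bar h_0$. ∎

## C Proofs for Proposition 4.2 and Theorem 4.3

Let $\bar{\mathbb E}$ denote expectation together with averaging over $k\le K$ and $t$. The triangle inequality gives $J_i(\hat\mu_K)\le\bar{\mathbb E}|u_i|$. We also use $D_K\le(K+1)D_0$ and $\sum_{k\le K}\delta/(b+k\delta)\le\ell$.

**Proposition 4.2.** Since $\sum_k(D_{k,i}-D_{k-1,i})/D_{k,i}\le\ell$,

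$$\sum_k\|H_kG_k\|^2\le\eta^2\ell\sum_iD_{K,i}^{1-\alpha}.$$

Since $\delta\ge TM$,

$$TMd\sum_k\bar h_k^2\le\eta^2\ell\,d\,(b+K\delta)^{1-\alpha}\le\eta^2\ell\sum_iD_{K,i}^{1-\alpha}.$$

By Jensen's inequality, $\eta^2\mathbb ED_{K,i}^{1-\alpha}\le K(h_i^*)^2v_i$ and $\bar{\mathbb E}[1/h_{k,i}]\le1/h_i^*$. Cauchy–Schwarz then gives $h_i^*J_i^2\le\bar{\mathbb E}[h_{k,i}u_i^2]$. Substituting in Theorem 4.1 proves the claim. ∎

**Theorem 4.3(1).** The normalized rule is non-increasing and homogeneous of degree $-1/2$, and $\bar h_k=\eta/\sqrt{d(b+k\delta)}$. The choice of $b$ gives Assumption 2 and $(L^2+TM)d\bar h_0\le\bar\Delta$.

Let $\Lambda_k=\sum_iD_{k,i}^{1/3}$. Concavity of the cube root gives

$$\sum_k\|H_kG_k\|^2\le3\eta^2\sum_k\frac{\Lambda_k-\Lambda_{k-1}}{\Lambda_k}\le3\eta^2\log\frac{\Lambda_K}{\Lambda_0}\le\eta^2\ell.$$

Together with the formula for $\bar h_k$, this yields

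$$M\sum_kN_k\le\bar\Delta\ell,\qquad TM^2d\sum_k\bar h_k^2\le\bar\Delta\ell.\tag{4}$$

The right side of Theorem 4.1 is therefore at most $19\bar\Delta\ell$.

Next, $\sum_i1/h_{k,i}\le\Lambda_K^{3/2}/\eta$. Minkowski's inequality in $L^3$ gives $\mathbb E\Lambda_K^{3/2}\le(\mathbb E\Lambda_K^3)^{1/2}\le(KV^3)^{1/2}$. By Cauchy–Schwarz,

$$\big(\bar{\mathbb E}\|u\|_1\big)^2\le\frac{(KV^3)^{1/2}}{\eta}\cdot\frac{19\bar\Delta\ell}{K}=\varepsilon_K^2.\tag{5}$$

For any $h$, Hölder's inequality gives $V^3\le(\sum_ih_i^2v_i)(\sum_ih_i^{-1})^2$. The AM–GM inequality then gives $\mathcal B_K(h)\ge2\sqrt{M\bar\Delta V^3/K}$.

**Part 2.** The Cheeger inequality for $\psi=\rho_{k,t}/\pi$, together with (5), gives $\bar{\mathbb E}\,\mathrm{TV}(\rho_{k,t},\pi)\le C_\pi\varepsilon_K/(2T)$.

Starting from $y_{k,t}$, run $dy=-H_k\nabla f(y)\,ds+\sqrt{2TH_k}\,dW$ until time $1$. Given $D_k$, this diffusion preserves $\pi$, so it does not increase the distance to $\pi$. By Girsanov's theorem, the relative entropy of the law of $x_{k+1}$ with respect to the law of the diffusion's endpoint is at most $\frac1{4T}\int_0^1\mathbb E\|w_{k,s}\|_{h_k}^2ds$. By (3) and (4), its average over $k$ is at most $3\bar\Delta\ell/(4TK)$. Pinsker's inequality and convexity give the claim.

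**Part 3.** Integration by parts gives

$$\mathbb E(\partial_if(y_{k,t}))^2=\mathbb E[u_i\,\partial_if]+T\,\mathbb E\,\partial_{ii}f\le L\,\mathbb E|u_i|+TM.$$

Replacing $y_{k,t}$ by $x_k$ changes the left side by at most $2LM\,\mathbb E\|y_{k,t}-x_k\|$. By (3) and (4), this averages to $O(K^{-1/4})$. Since $v_i\le3b$, (5) gives $\bar{\mathbb E}|u_i|=\tilde O(K^{-1/4})$. Insert these bounds in the definition of $v_i$. ∎

## D Proofs for Theorem 4.4 and Proposition 4.5

**Theorem 4.4.** Fix $k<K$ and $s\in B_k$. Write $P=P_{k,s}$ and $g=g_k(\cdot,s)$, and let $0\le t\le\gamma/2$. Then

$$\pi(e^{2tg})\le1+4t^2\varsigma^2,\qquad\|e^{2tg}-1\|_2\le4t\varsigma,\qquad e^{2t}(1-\gamma)^2\le1-\gamma.$$

Write a unit vector of $L^2(\pi)$ as $\psi=a+\psi_0$, with $a$ constant and $\pi(\psi_0)=0$. Then $P\psi=a+P\psi_0$, where $P\psi_0$ has mean zero and norm at most $(1-\gamma)\|\psi_0\|_2$. Therefore

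$$\|e^{tg}P\psi\|_2^2\le a^2(1+4t^2\varsigma^2)+8t\varsigma|a|\,\|\psi_0\|_2+(1-\gamma)\|\psi_0\|_2^2\le1+\frac{20t^2\varsigma^2}{\gamma}.$$

Taking adjoints gives $\|P^*e^{tg}\|\le e^{10t^2\varsigma^2/\gamma}$.

Let $U_k$ be the shear by $\phi_k$. Define $\tilde p_0=p_0$ and $\tilde p_{k+1}=U_{k+1}P_k^*(e^{tg_k}\mathbf 1_{B_k}\tilde p_k)$. The operator bound holds separately for each $s\in B_k$, and $U_{k+1}$ is an isometry. By Cauchy–Schwarz,

$$\mathbb E\Big[e^{t\sum_{k<K}g_k(X_k,S_k)}\prod_{k\le K}\mathbf 1_{B_k}(S_k)\Big]=\int\mathbf 1_{B_K}\tilde p_K\,d\nu\le\sqrt{|B_K|}\,\|p_0\|_2\,e^{10Kt^2\varsigma^2/\gamma}.$$

Apply Markov's inequality with $t=\gamma\epsilon/(20\varsigma^2+2\epsilon)$, and repeat for $-g_k$. ∎

**Proposition 4.5.** Let $X=(z,y)\in\mathbb R^m\times\mathbb R$, let $\pi$ be standard Gaussian, and let $\phi(X)=z$. Take $S_0\sim N(0,I)$ independent of $X_0$. The kernel $P_s$ draws a fresh standard Gaussian $(z',e)$ and sets

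$$y'=\tfrac12\langle z,s/\|s\|\rangle+\tfrac{\sqrt3}2e.$$

At $s=0$ it uses any fixed unit vector. This kernel preserves $\pi$. The maximal correlation between its input and output is $1/2$, so its gap is $1/2$.

For $k\ge1$ we have $S_k\sim N(0,(k+1)I)$. Given $S_k$, the variable $y_{k+1}$ is Gaussian with mean $\|S_k\|/(2k+2)$ and variance at most $1$. With probability at least $1/2$, this mean exceeds $\frac14\sqrt{m/(k+1)}$. Take $g=\operatorname{sign}(y)$. ∎

## E Proof for Theorem 4.6

Every density is a countable mixture of bounded densities under which $S_0$ is bounded. The qualitative conclusions pass to such mixtures, so we assume both bounds. We say that events hold *with overwhelming probability* (w.o.p.) if their failure probability is $O(K^{-A})$ for every $A$.

### E.1 Stability and the strong law

**Lemma E.1.** Let the functions $g_k(x,s)$, $k<K$, be centered in $x$ for each $s$. They may depend on $K$. Suppose that $\|g_k(\cdot,s)\|_{L^r(\pi)}\le C_r$ for every finite $r$, uniformly in $k,s,K$, and that $\|g_k(\cdot,s)\|_{L^2(\pi)}\le\varsigma_K$. Then for each $\epsilon\in(0,1)$, w.o.p.,

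$$\max_{k<K}|g_k(X_k,S_k)|\le K^\epsilon,\qquad\Big|\sum_{k<K}g_k(X_k,S_k)\Big|\le K^\epsilon\big(1+\varsigma_K\sqrt K\big).$$

*Proof.* Let $\tau=K^{\epsilon/(2\kappa+2)}$, with $K$ large. By Lemma A.1, the pairs $(X_k,S_{k-1})$ and $(X_k,S_k)$ have densities at most $\|p_0\|_\infty$.

At the first $k\in[1,K]$ with $\|\phi(X_k)\|>\tau$, we have $\|S_{k-1}\|\le K^2$. The probability that such a $k$ exists is therefore at most $CK^{2m+1}\pi(\|\phi\|>\tau)$. Since $\phi$ has all moments, w.o.p. $S_k$ lies in $B_k=\{\|s\|\le(k+1)\tau\}$ for all $k\le K$. On these sets the gaps are at least $\gamma=c_0(1+\tau)^{-\kappa}$. The same density bound shows that w.o.p. $|g_k(X_k,S_k)|\le\tau$ for all $k<K$.

Replace $g_k$ by $g_k\mathbf 1\{|g_k|\le\tau\}$ and recenter it. The recentering is uniformly $O(K^{-A})$ for every $A$. Apply Theorem 4.4 to these functions divided by $2\tau$. With $\lambda=\frac12K^\epsilon(1+\varsigma_K\sqrt K)$, the probability that their sum exceeds $\lambda$ in absolute value while all $S_k\in B_k$ is at most

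$$CK^m\exp\Big(-\frac{\gamma\lambda^2}{40K\varsigma_K^2+8\tau\lambda}\Big)\le CK^m\exp(-cK^{\epsilon/2}).\qquad∎$$

Part 1 follows from the lemma and Borel–Cantelli. Applied to $\phi$, the lemma also gives

$$\|S_K-K\pi(\phi)\|\le K^{1/2+\epsilon}\quad\text{w.o.p.}\tag{6}$$

### E.2 The last iterate

Fix a large $K$. For $k\ge K/4$, replace $P_{k,s}$ by $\Pi$ whenever $\|s\|>(\|\pi(\phi)\|+1)(k+1)$. By (6), the modified chain agrees with the original one up to time $K$ w.o.p. From time $K/4$ on, its gaps are at least a constant $\gamma>0$ that does not depend on $K$.

We work with the modified chain at these times. Norms of functions are taken in $L^2(\nu)$. Let $p_k$ be the density of $(X_k,S_k)$, so that $p_{k+1}=UP_k^*p_k$. Put $\Pi^\perp=I-\Pi$ and $a_k=\|\Pi^\perp p_k\|^2$. Then

$$\|p_{k+1}\|^2\le\|p_k\|^2-\gamma a_k.\tag{7}$$

For a function $q$ of $s$ alone, $\Pi Uq$ is the convolution of $q$ with the law of $\phi$ under $\pi$. Let $\varphi$ be the characteristic function of that law. By Plancherel's theorem,

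$$\mathcal E(q):=\|\Pi^\perp Uq\|^2=(2\pi)^{-m}\int(1-|\varphi|^2)\,|\hat q|^2\,d\omega.$$

Since $U\Pi p_k=p_{k+1}-UP_k^*\Pi^\perp p_k$,

$$\mathcal E(\Pi p_k)\le2(a_k+a_{k+1}).\tag{8}$$

**Step 1: the density spreads.** Cramér's condition forces $|\varphi(\omega)|<1$ for $\omega\ne0$, since equality would persist at all integer multiples of $\omega$. In particular, the covariance of $\phi$ is nonsingular. Hence $1-|\varphi(\omega)|^2\ge c\min\{\|\omega\|^2,1\}$.

Splitting the frequencies at radius $r\le1$ gives $\|q\|^2\le Cr^m+Cr^{-2}\mathcal E(q)$ for every probability density $q$. With (7) and (8),

$$\|p_k\|^2\le Cr^m+Cr^{-2}\big(\|p_k\|^2-\|p_{k+2}\|^2\big).$$

Thus the excess of $\|p_k\|^2$ over $Cr^m$ contracts by a factor $1-r^2/C$ every two steps. Take $r=K^{-1/2+\epsilon}$ and start from $\|p_k\|^2\le\|p_0\|_\infty$. Using (7) once more, we obtain

$$\gamma\sum_{K/2\le k\le K}a_k\le\|p_{\lceil K/2\rceil}\|^2\le CK^{-m/2+m\epsilon}.\tag{9}$$

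**Step 2: comparison with independent sampling.** We claim that for $K/2\le j<K$,

$$\sum_{k=j+1}^Ka_k\le\frac{10}{\gamma^2}(K-j)(a_j+a_{j+1}).\tag{10}$$

Define $q_j=\Pi p_j$, $q_{k+1}=\Pi Uq_k$ and $e_k=\Pi^\perp Uq_k$. The Fourier formula shows that $\mathcal E(q_k)$ is non-increasing. So (8) gives $\|e_k\|^2\le2(a_j+a_{j+1})$.

Let $r_k=P_k^*p_k-q_k$. Then $\|r_j\|^2\le a_j$ and $p_{k+1}=Ur_k+q_{k+1}+e_k$. Consequently,

$$\Pi^\perp Ur_k=\Pi^\perp p_{k+1}-e_k,\qquad r_{k+1}=\Pi Ur_k+P_{k+1}^*\Pi^\perp p_{k+1}.$$

The two terms of $r_{k+1}$ are orthogonal, and $U$ is an isometry. Therefore

$$\|r_{k+1}\|^2\le\|r_k\|^2-\|\Pi^\perp p_{k+1}-e_k\|^2+(1-\gamma)a_{k+1}\le\|r_k\|^2-\frac\gamma2a_{k+1}+\frac2\gamma\|e_k\|^2.$$

Summing over $j\le k<K$ proves (10).

**Step 3: hole filling.** Let $A(w)=\sum_{K-w<k\le K}a_k$. For even $w\le K/4$, split the indices in $(K-2w,K-w]$ into $w/2$ consecutive pairs. One pair satisfies $a_j+a_{j+1}\le\frac2w(A(2w)-A(w))$. Then (10) gives

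$$A(w)\le\frac{40}{\gamma^2}\big(A(2w)-A(w)\big).$$

Put $c_1=\log_2(1+\gamma^2/40)$. Iterating over powers of two and using (9),

$$a_K\le A(2)\le CK^{-c_1-m/2+m\epsilon}.$$

**Step 4: total variation.** Let $B$ be the ball of radius $K^{1/2+\epsilon}$ around $K\pi(\phi)$. For every measurable set $E$,

$$\big|\mathbb P(X_K\in E,S_K\in B)-\pi(E)\,\mathbb P(S_K\in B)\big|\le\sqrt{|B|\,a_K}\le CK^{-c_1/2+m\epsilon}.$$

Choose $\epsilon=c_1/(4m)$. Together with (6), this proves Part 2.

### E.3 The central limit theorem

The kernel $P_*$ is a norm limit of kernels whose gaps are bounded below, so it has a positive gap. By Riesz–Thorin interpolation, $P_*^j-\Pi$ decays geometrically on every $L^r(\pi)$ with $2\le r<\infty$. Hence $\psi=\sum_{j\ge0}P_*^j(g-\pi(g))$ has all moments, and $\psi-P_*\psi=g-\pi(g)$. Write

$$\sum_{k<K}\big(g(X_k)-\pi(g)\big)=\psi(X_0)-\psi(X_K)+\sum_{k<K}(P_{k,S_k}-P_*)\psi(X_k)+\sum_{k<K}\big[\psi(X_{k+1})-P_{k,S_k}\psi(X_k)\big].$$

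By Lemma E.1, the boundary terms are $o(\sqrt K)$ w.o.p.

The functions $(P_{k,s}-P_*)\psi$ are centered and have uniformly bounded moments. By the lemma, the terms with $k<\sqrt K$ contribute $O(K^{1/4+\epsilon})$ w.o.p. Multiply the remaining terms by the indicator of $\|s/k-\pi(\phi)\|\le K^{-1/5}$. By (6), w.o.p. this changes none of them. Their $L^2(\pi)$ norms are now $O(K^{-\theta/5})$, so the lemma bounds their sum by $o(\sqrt K)$.

The last sum has conditionally centered increments. Apply Lemma E.1 to the centered versions of $P_{k,s}\psi^2-(P_{k,s}\psi)^2$ and $P_{k,s}\psi^4$. The average conditional variance then converges almost surely to $\|\psi\|_2^2-\|P_*\psi\|_2^2$, which is the asymptotic variance for $P_*$. The conditional fourth moments sum to $O(K)$, which gives the conditional Lindeberg condition.

To ensure square integrability, stop the sum just before its conditional variances total more than $K(\|\psi\|_2^2+1)$. This is a predictable stopping rule, and it has no effect with probability tending to one. The martingale central limit theorem [8, Corollary 3.1] states that convergence of the conditional variances and the conditional Lindeberg condition imply asymptotic normality. This proves Part 3. ∎

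## F Proof for Corollary 4.7

Take $\phi(x)=(x,xx^\top)$, with values in $\mathbb R^d\times\mathrm{Sym}_d$, and $S_k=\sum_{j\le k}\phi(X_j)$. Then $\Gamma_k$ is a function of $(k,S_k)$. For values of $s$ whose associated covariance is not positive semidefinite, which are never visited, set $P_{k,s}=\Pi$.

*Gaps.* Metropolis kernels with Gaussian increments are positive operators [3, Lemma 3.1]. The gap of $Q_\Gamma$ is therefore the infimum, over $\psi$ of unit variance, of

$$\tfrac12\iint\min\{\pi(x),\pi(y)\}\,q_\Gamma(y-x)\,(\psi(x)-\psi(y))^2\,dx\,dy,$$

where $q_\Gamma$ is the $N(0,\Gamma)$ density. For $\Gamma\succeq\epsilon_0I$ we have $q_\Gamma\ge\det(\Gamma/\epsilon_0)^{-1/2}q_{\epsilon_0I}$. This gives the gap bound of Assumption 3 with $\kappa=d/2$.

*Moments.* For $\psi=\min\{\|x\|,r\}^j$ and $\Gamma=\epsilon_0I$, the form above is at most $C_j(1+\pi(\|x\|^{2j-2}))$. If that moment is finite, the variance and the median of $\psi$ are bounded uniformly in $r$. Letting $r\to\infty$ gives $\pi(\|x\|^{2j})<\infty$. By induction, all moments are finite.

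*Cramér's condition.* For positive weights $w_j$, consider the map $(y_1,\dots,y_{d+1})\mapsto\sum_jw_j\phi(y_j)$. A functional that annihilates the range of its differential defines a quadratic polynomial whose gradient vanishes at every $y_j$. If the $y_j$ are affinely independent, this functional is zero. So the map is a submersion almost everywhere, and it sends absolutely continuous laws to absolutely continuous laws. The Riemann–Lebesgue lemma gives $\varphi(\omega)^{d+1}\to0$ as $\|\omega\|\to\infty$.

*The initial law.* While the chain rests at a point, $\Gamma_k$ stays in a compact set of positive definite matrices, so the acceptance probability is bounded below. Hence the time $k_0$ of the $(d+2)$-th acceptance is almost surely finite.

Given the acceptance pattern up to $k_0$, the accepted points have a joint Lebesgue density and lie in $\{\pi>0\}$. Apply the submersion to the first $d+1$ of them, with their holding times as weights. It follows that $(X_{k_0},S_{k_0})$ has a density with respect to $\nu$. We may therefore apply Theorem 4.6 from time $k_0$, separately for each of the countably many patterns. The time shift changes only the constants in its hypotheses.

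*The limiting kernel.* Let $\Gamma_*=c\,\mathrm{Cov}(\pi)+\epsilon_0I$. The operator $Q_\Gamma-Q_{\Gamma_*}$ is self-adjoint, and its norm on $L^\infty(\pi)$ is at most $2\|q_\Gamma-q_{\Gamma_*}\|_{L^1}$. By duality and interpolation, the same bound holds on $L^2(\pi)$. This bound is $O(\|\Gamma-\Gamma_*\|)$, so the hypothesis of Part 3 holds with $\theta=1$. ∎
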